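# A short proof of the best case exponential running time of semidefinite branch-and-bound on Chvátal's knapsack instances

Claude

*Autonomous unpublished manuscript*

Preprint, January 2027

**Abstract**

Jarre (2018) observed that Chvátal's knapsack instances remain exponentially hard for branch-and-bound with dominance when the bounds come from the semidefinite max-cut relaxation. This note gives a short, self-contained proof: rotating two coordinates of an optimal binary solution produces a semidefinite solution of value zero. For $n$ positive integer weights satisfying Jarre's conditions, every run needs $\Omega(2^{n/5}/n)$ iterations. The exponent is best possible, so the bound $2^{n/2}$ stated by Jarre is false for some of these instances. It is shown to hold with probability tending to one for Chvátal's random instances.

**Key words:** Knapsack problem, branch-and-bound, semidefinite relaxation, lower bound.

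## 1 Introduction

Chvátal [1] described knapsack instances on which branch-and-bound with LP bounds and dominance takes exponential time, however the branching is chosen. Jarre [4] extended this result to the semidefinite max-cut relaxation by arguing that it gives only the trivial bound while at most $n/10$ variables are fixed. His proof passes from a fractional LP solution to one inequality for each coefficient of the subproblem. It then quotes a criterion from [3]: the relaxation has value zero exactly when no coefficient exceeds the sum of the others in absolute value. This criterion, which amounts to closing a polygon with prescribed sides, goes back to Delorme and Poljak [2]; see also [7].

The proof below needs none of these three steps. In an optimal binary solution, the excess over the right hand side is smaller than each free item that is used. Any two such items can therefore absorb the excess when they are tilted in the plane. The use of planar unit vectors is taken from the polygon argument, but only a single triangle is required.

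Two statements of [4] have to be corrected. First, the claim about the trivial bound is false for general real weights, so the weights are taken to be integers, as in [1]. Second, the correct exponent of the running time under the conditions of [4] is $n/5$ rather than $n/2$. Sections 2 and 3 contain the complete proof. Section 4 gives the two counterexamples, recovers $2^{n/2}$ for random weights, and proves a weaker exponential bound for real weights.

## 2 Chvátal's instances

Let $a_1,\dots,a_n$ be positive integers and let $e$ be the all-one vector. Write $a(J):=\sum_{i\in J}a_i$, $S:=a^Te$ and $\beta:=\lfloor S/2\rfloor$. The problem is

$$\min\ a^Tx \ \mid\ a^Tx\ge\beta,\ x\in\{0,1\}^n. \tag{1}$$

### 2.1 The branch-and-bound framework

A *subproblem* fixes the variables in a set $I_0$ to zero and those in a set $I_1$ to one. The remaining variables form the set $F$ and are called *free*. Since the objective and the constraint of (1) have the same coefficients, dominance in the sense of [4] can occur only between subproblems with equal values of $a(I_1)$. No other property of dominance is used.

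**Algorithm 1.** Initially, the only open subproblem is (1) itself. The incumbent value $\omega_{best}$ is $\infty$ or the value of the best feasible point found so far, by any method. The following iteration is repeated until no subproblem is open.

1. Select an open subproblem and compute a lower bound $\omega$ for it from a relaxation, with $\omega:=\infty$ if $S-a(I_0)<\beta$.
2. If $\omega\ge\omega_{best}$, discard it.
3. Delete other open subproblems that it dominates. If another open subproblem dominates it, discard it.
4. If the relaxation returns a feasible binary point of value $\omega$, update $\omega_{best}$ and discard the subproblem.
5. Otherwise *branch*: choose a free variable and replace the subproblem by the two that fix this variable to zero and to one.

Discarding the selected subproblem ends the iteration. This is the algorithm of [4], with the jumps to its Step 8 after a deletion read as jumps to its Step 9.

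### 2.2 Exponential running time

For an integer $k\ge1$ the following conditions are assumed:

$$\begin{aligned}
i)\quad & \text{distinct sets } J \text{ have distinct weights } a(J),\\
ii)\quad & a(J)\ge\beta \ \text{ for all } J \text{ with } |J|\ge n-k,\\
iii)\quad & a(J)\ne\beta\ \text{ for all } J.
\end{aligned}$$

The conditions of [4] are the case $k=\lfloor n/10\rfloor$. For binary $x$ it follows that

$$a^Tx>\beta\ \text{ if $x$ has at most $k$ zeros},\qquad a^Tx<\beta\ \text{ if $x$ has at most $k$ ones}. \tag{2}$$

The first part combines *ii*) and *iii*). Applied to $e-x$, it gives $a^Tx\le S-\beta-1\le\beta$ in the second case, and *iii*) excludes equality.

Call a subproblem *shallow* if $|I_0|\le k$ and $|I_1|\le k$, with at least one inequality strict. This includes every subproblem with at most $k$ fixed variables. The next lemma is Chvátal's argument, combined with a path count of the kind familiar from LP-based branch-and-bound; see [5, 6].

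**Lemma 2.1** *Assume i) – iii). If $\omega=\beta$ for every shallow subproblem, then every run of Algorithm 1 takes at least $\binom{2k}{k}$ iterations.*

**Proof.** Two distinct open subproblems disagree on the variable at which their paths from the root separate. Their sets $I_1$ thus differ, and by *i*) dominance never occurs. By *iii*), every feasible point has value greater than $\beta$, so Steps 2 and 4 do not apply when $\omega=\beta$. Hence every subproblem that is created is also selected, and it is branched if it is shallow. Each word with $k$ zeros and $k$ ones therefore describes a path from the root, and these $\binom{2k}{k}$ paths end in distinct subproblems. □

## 3 The semidefinite bound

For a given subproblem, define a vector $b$ indexed by $\{0\}\cup F$ through

$$b_0:=a(I_1)-a(I_0)+S-2\beta,\qquad b_i:=a_i\quad(i\in F).$$

A binary point $x$ of the subproblem corresponds to the sign vector $z$ with $z_0=1$ and $z_i=2x_i-1$ for $i\in F$, and

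$$b^Tz=2(a^Tx-\beta). \tag{3}$$

The relaxation used in [4] replaces $zz^T$ in $(b^Tz)^2$ by a matrix variable:

$$\nu:=\min\ b^TXb\ \mid\ X\succeq0,\ \operatorname{diag}(X)=e. \tag{4}$$

By (3), a feasible subproblem has the lower bound $\omega:=\beta+\frac12\sqrt\nu$. The lower bounds on the running time use only that $\nu=0$ gives $\omega=\beta$, which is the convention of [4].

**Lemma 3.1** *If a real vector $a>0$ and a real number $\beta$ satisfy (2), then every shallow subproblem is feasible and has $\nu=0$.*

**Proof.** By (2), setting all free variables to one gives a feasible point. The substitution $x\mapsto e-x$, $\beta\mapsto S-\beta$ preserves (2) and exchanges $I_0$ with $I_1$. In $b$ it changes only the sign of $b_0$, which does not affect $\nu$. So assume $|I_1|<k$.

Let $x$ be an optimal binary solution of the subproblem, with sign vector $z$ and excess $\varepsilon:=a^Tx-\beta\ge0$. By (2), $x$ has at least $k+1$ ones, so $x_p=x_q=1$ for two free indices $p\ne q$. By optimality, setting either of them to zero destroys feasibility. Thus $\varepsilon<\min(a_p,a_q)$, that is,

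$$|a_p-a_q|\ <\ a_p+a_q-2\varepsilon\ \le\ a_p+a_q .$$

Hence there is a possibly flat triangle with sides $a_p$, $a_q$ and $a_p+a_q-2\varepsilon$. Placing the third side on the real axis gives complex numbers $u,v$ of modulus one with

$$a_pu+a_qv=a_p+a_q-2\varepsilon .$$

Replace the entries $z_p=z_q=1$ by $u$ and $v$. By (3), this lowers $b^Tz$ from $2\varepsilon$ to $0$. The matrix

$$X:=(\operatorname{Re}z)(\operatorname{Re}z)^T+(\operatorname{Im}z)(\operatorname{Im}z)^T$$

is then feasible for (4), and $b^TXb=|b^Tz|^2=0$. □

Lemmas 2.1 and 3.1 together prove the main result.

**Theorem 3.2** *Let positive integer weights satisfy i) – iii). Then the semidefinite bound equals $\beta$ for every shallow subproblem, in particular whenever at most $k$ variables are fixed. Every run of Algorithm 1 with this bound takes at least*

$$\binom{2k}{k}\ \ge\ \frac{4^k}{2k+1}$$

*iterations. For $k=\lfloor n/10\rfloor$ this is $\Omega(2^{n/5}/n)$.*

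## 4 Final remarks

The following remarks compare Theorem 3.2 with the statement in [4]. They are not needed for its proof.

**The exponent $n/5$ cannot be improved.** Let $n=10k$. The figure $2^{n/2}$ in [4] comes from counting all $\binom nk2^k$ subproblems with $k$ fixed variables. By Theorem 3.2, all of them do have the bound $\beta$. A single run, however, creates at most $2^k$ of them.

For a counterexample, Jeroslow's instance [5] is perturbed by powers of two, in the manner of Todd's example in [1]. With $M:=2^{n+1}$, take *heavy* items $a_i:=M+2^i$ for $i\le2k+1$, and $a_i:=2^i$ for $i>2k+1$. Then $\beta=(k+1)M-1$. Reduction modulo $M$ gives *i*). A set with $h$ heavy items has weight between $hM$ and $(h+1)M-2$, which gives *ii*) and *iii*).

Branch only on heavy items. Once they are all fixed, the subproblem is either infeasible or has $a(I_1)>\beta$. In the second case, write a feasible $X$ of (4) as the Gram matrix of unit vectors $v_i$. Then

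$$\sqrt{b^TXb}=\Big\|\sum_i b_iv_i\Big\|\ \ge\ b_0-a(F)=2\,(a(I_1)-\beta), \tag{5}$$

with equality exactly when $v_i=-v_0$ for all $i\in F$. So (4), like the LP relaxation, returns the binary point with all free variables zero, and $\omega=a(I_1)$. In both cases the subproblem is discarded. The tree has depth at most $2k+1$, and the run takes fewer than $4\cdot2^{n/5}$ iterations.

**The bound $2^{n/2}$ holds for random weights.** As in [1], draw the $a_i$ independently and uniformly from $\{1,\dots,N\}$, where $N=\lfloor10^{n/2}\rfloor$. If *i*) or *iii*) fails, then $\sigma^Ta\in\{0,-1\}$ for some nonzero $\sigma\in\{0,\pm1\}^n$. This has probability at most $2\cdot3^n/N\to0$.

Now take $k=\lfloor0.29n\rfloor$. By Chebyshev's inequality, with probability tending to one,

$$\tfrac34Nk+\sum_{i=1}^n\max\big(a_i-\tfrac34N,\,0\big)\ <\ 0.249\,nN\ <\ \tfrac12S,$$

because the two outer expressions, divided by $nN$, have variance $O(1/n)$ and means tending to $0.24875$ and $0.25$. The left hand side bounds the weight of any $k$ items, so *ii*) holds for this $k$. By Theorem 3.2, with probability tending to one, every run takes at least $2^{0.57n}$ iterations.

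**Real weights.** Integrality was used only for the second part of (2), and it cannot simply be omitted. Take $n=10$, $k=1$, $a_1=2$, and nine generic weights close to $1/8$. Then $\beta=1$ and *i*) – *iii*) hold, but by (5) fixing $x_1=1$ gives $\omega=2$.

The running time nevertheless remains exponential in $k$ for all positive real weights satisfying *i*) – *iii*). When applied to $e-x$, the construction in Lemma 3.1 needs only $|I_0|<k$, $a(I_1)\le\beta$ and the first part of (2). As in Lemma 2.1, all such subproblems are branched. Moreover, *iii*) with $J=\emptyset$ gives $\beta\ge1$, so $S<2\beta+2\le4\beta$.

Walk down the tree of any run, taking the branch "one" with probability $1/8$ at each step, and stop at a leaf or at depth $k$. The expected final value of $a(I_1)$ is at most $S/8<\beta/2$. By Markov's inequality, this value is at most $\beta$ with probability at least $1/2$, and in that case the walk has reached depth $k$. Each subproblem of depth $k$ is reached with probability at most $(7/8)^k$, so there are at least $\frac12(8/7)^k$ of them.

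As in [4], cutting planes and strengthenings of (4) are not covered by these results.
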